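\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\bf Hierarchies of eigencomputations for noncommuting unitaries\\ and groups of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
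Lovitz and Johnston minimize a real form on the sphere without semidefinite programming. They fix one Gram operator, multiply it by a power of $\norm{z}^2$, and compute a minimum eigenvalue, with error $O(1/k)$ at level $k$. We ask how much commutativity this recipe needs. It makes sense for matrix polynomials in unitaries that obey the relations of any finitely generated group. We prove that the Gram operators can be chosen to give error $O(1/k)$ if and only if the group is virtually nilpotent. For these groups we give a sparse hierarchy, and no choice of Gram operators has a better rate unless the group is finite. For every other linear or solvable group, no choice converges at all. The proofs show that, in this setting, the role of the reduction from real to Hermitian optimization is played by a Li--Yau inequality for random walks.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be a group with a finite symmetric generating set $S$ containing the identity $e$, and let $B_d=S^d$ be the ball of radius $d$. A \emph{Hermitian polynomial of degree at most $d$} is an expression
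\[
p=\sum_{w\in B_d}p_w\,w,\qquad p_w\in\C^{r\times r},\quad p_{w^{-1}}=p_w^\dagger,
\]
where $r\geq1$ is arbitrary. We study the problem of computing
\begin{equation}\label{eq:problem}
\pmin=\inf_{\pi}\ \min\operatorname{spec}\sum_w p_w\otimes\pi(w),
\end{equation}
where $\pi$ ranges over the unitary representations of $\Gamma$. For $\Gamma=\Z^n$ this is polynomial optimization on a torus. Other groups give quantum values of Bell inequalities and ground state energies of periodic or magnetic lattice operators. The standard lower bounds on $\pmin$ come from a hierarchy of semidefinite programs (SDPs) \cite{HM,NPA}.

For real forms on the sphere, Lovitz and Johnston \cite{LJ} replaced the SDP at each level by a single eigencomputation. Their analysis rests on the quantum de Finetti theorem, and hence on the fact that the variables commute. Their construction does not. We determine the groups for which it keeps its convergence guarantee.

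\subsection{The HRSOS hierarchy on the sphere}

Let $p$ be a real form of degree $2d$. Let $P$ and $N$ be the maximally symmetric Gram operators of $p$ and $\norm{x}^{2d}$. The HRSOS hierarchy of \cite{LJ} views these as Hermitian forms and multiplies them by $\norm{z}^{2(k-d)}$. This gives $P_k=\Pi_k(P\otimes I)\Pi_k$ and $N_k=\Pi_k(N\otimes I)\Pi_k$, where $\Pi_k$ projects onto the symmetric tensors. The largest $\eta$ with $P_k-\eta N_k\succeq0$ is a lower bound on the minimum of $p$ over the unit sphere, and is within $O(1/k)$ of it.

Thus the Gram operator is linear in $p$, it is chosen once, and all levels are generated from it by a fixed multiplier. The choice matters: \cite{LJ} exhibits a Gram operator for which the method fails.

\subsection{The hierarchy for a group}

Fix a symmetric probability measure $\mu$ with support $S$, and write $\mu^k$ for its convolution powers. The identity $\sum_s\mu(s)\,s^\dagger s=1$ takes the place of the equation of the sphere.

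A \emph{Gram operator} for $p$ is a finitely supported matrix $P=(P(g,h))_{g,h\in\Gamma}$, with entries in $\C^{r\times r}$, such that $\sum_{g,h}P(g,h)\,g^{-1}h=p$. If $P\succeq0$, then $\pmin\geq0$. Inserting the equation of the sphere $k$ times between $g^{-1}$ and $h$ gives another Gram operator for $p$:
\begin{equation}\label{eq:lift}
P_k(g,h)=\sum_{x\in\Gamma}\mu^k(x)\,P(x^{-1}g,x^{-1}h).
\end{equation}
This is again a compression of the form $\Pi(I\otimes P)\Pi$; see Remark~\ref{rmk:tensor}. From now on, $k$ counts the inserted factors.

A \emph{Gram map of degree $d$} assigns to each $w\in B_d$ a scalar Gram operator $M(w)$ for the monomial $w$, with $M(w^{-1})=M(w)^\dagger$. The supports may be arbitrarily large finite sets. Put $P=\sum_wp_w\otimes M(w)$ and $N=I_r\otimes M(e)$, and define
\[
\eta_k(p)=\sup\{\eta\in\R: P_k-\eta N_k\succeq0\}.
\]
Since \eqref{eq:lift} preserves positive semidefiniteness, $\eta_0(p)\leq\eta_1(p)\leq\dots\leq\pmin$. We say that $M$ \emph{converges} if $\eta_k(p)\to\pmin$ for every Hermitian polynomial $p$ of degree at most $d$. It \emph{converges as $O(1/k)$} if $\pmin-\eta_k(p)=O(1/k)$ for every such $p$.

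Recall that a group is \emph{virtually nilpotent} if it has a nilpotent subgroup of finite index. By Gromov's theorem, this is equivalent to polynomial growth of $|B_k|$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\Gamma$ and $\mu$ as above, the following are equivalent.
\begin{enumerate}
\item $\Gamma$ is virtually nilpotent.
\item For every $d\geq1$, some Gram map of degree $d$ converges as $O(1/k)$.
\item Some Gram map of degree one converges as $O(1/k)$.
\end{enumerate}
If $\Gamma$ is linear or virtually solvable, these are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item Some Gram map of degree one converges.
\end{enumerate}
\end{theorem}

We deduce this from three more precise theorems. The first constructs the hierarchy. Let $E_{g,h}$ denote the matrix units, and for $\kappa>0$ put
\begin{equation}\label{eq:map}
M(w)=\tfrac12\big(E_{e,w}+E_{w^{-1},e}\big)\quad(w\neq e),\qquad
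M(e)=E_{e,e}+\kappa\big(\diag(\mu^d)-E_{e,e}\big).
\end{equation}
The coefficient of $\kappa$ is a Gram operator for zero. For $\Gamma=\Z^n$, its Hermitian form $\sum_w\mu^d(w)|z^w|^2-1$ vanishes on the torus and is positive at all other points of $(\C\setminus\{0\})^n$.

\begin{theorem}[Hierarchy for virtually nilpotent groups]\label{thm:upper}
Let $\Gamma$ be virtually nilpotent and let $d\geq1$. There are constants $\kappa_0$ and $C$, depending only on $\Gamma,\mu,d$, with the following property. If $\kappa\geq\kappa_0$ and $k\geq C\kappa$, then for the Gram map \eqref{eq:map} the operator $N_k$ is diagonal and positive definite on $\C^r\otimes\C^{B_{k+d}}$, and every Hermitian $p$ of degree at most $d$ satisfies
\[
\eta_k(p)=\lambda_{\min}\big(N_k^{-1/2}P_kN_k^{-1/2}\big),\qquad
0\leq\pmin-\eta_k(p)\leq\frac{C\kappa}{k}\,\norm{p_e-\pmin I_r}_\infty .
\]
\end{theorem}

\subsection{Obstructions to convergence}

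Now let $\Gamma$ be arbitrary, let $M$ be any Gram map of degree $d$, and let $T\subseteq B_d$ be a nonempty generating set. We test $M$ on finitely many polynomials, each with minimum $-1$:
\begin{equation}\label{eq:test}
p^t=\begin{pmatrix}0&t\\t^{-1}&0\end{pmatrix}\quad(t\in T),\qquad
\eps_k=\max_{t\in T}\big({-1}-\eta_k(p^t)\big)\in[0,\infty].
\end{equation}
The accumulated error controls the Shannon entropy $H(\mu^k)$ of the random walk.

\begin{theorem}[Entropy bound]\label{thm:entropy}
There is a constant $C$, independent of $k$, such that
\[
H(\mu^k)\leq C+C\sum_{j<k}\min\{1,\eps_j\}.
\]
Consequently:
\begin{enumerate}
\item[(a)] if $\eps_k=o(1/k)$, then $\Gamma$ is finite;
\item[(b)] if $\eps_k=O(1/k)$, then $\Gamma$ is virtually nilpotent;
\item[(c)] if $\eps_k\to0$, then $\Gamma$ is amenable.
\end{enumerate}
\end{theorem}

Part (a) shows that the rate in Theorem~\ref{thm:upper} is optimal for every infinite group. The entropy bound leaves room for slow convergence on groups such as $\Z_2\wr\Z$, where $H(\mu^k)=o(k)$. Our last theorem rules this out for solvable groups.

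\begin{theorem}[Solvable groups]\label{thm:solvable}
If $\Gamma$ is virtually solvable and $\eps_k\to0$, then $\Gamma$ is virtually nilpotent.
\end{theorem}

Theorem~\ref{thm:main} follows. Theorem~\ref{thm:upper} gives $(1)\Rightarrow(2)$, the implications $(2)\Rightarrow(3)\Rightarrow(4)$ are trivial, and Theorem~\ref{thm:entropy}(b) gives $(3)\Rightarrow(1)$. Theorem~\ref{thm:solvable} gives $(4)\Rightarrow(1)$ for virtually solvable groups. The linear case reduces to this one by Theorem~\ref{thm:entropy}(c), because a finitely generated amenable linear group is virtually solvable \cite{Tits}.

The obstructions use $2\times2$ coefficients. Scalar coefficients suffice when $\Gamma$ is generated by elements of finite order, as in every Bell scenario (Proposition~\ref{prop:scalar}). We do not know whether they suffice in general. We also leave open whether $(4)$ implies $(1)$ for amenable groups that are not virtually solvable.

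\subsection{Related work}

Multiplying a Hermitian form by powers of $\norm{z}^2$ goes back to Quillen \cite{Quillen}. Taveira Blomenhofer and Laurent \cite{BL} reanalyzed the HRSOS hierarchy and found a form on which its error is $\Omega(1/k^2)$. Moreno and Chandrasekaran \cite{MC} extended the construction to bounded real varieties, also with Gram matrices that depend linearly on the objective. These works concern commuting variables. In the noncommutative setting, Klep, Magron, Mass\'e and Vol\v{c}i\v{c} \cite{KMMV} use eigencomputations for \emph{upper} bounds on $\pmin$. We know of no earlier study of the recipe of \cite{LJ} for noncommuting variables, or of its relation to group growth.

The Li--Yau inequality originates in \cite{LY}. Its square-root form on graphs is due to \cite{BHLLMY}, and Lippner and Liu \cite{LL} proved a version for virtually abelian groups. Recent work derives continuous-time Li--Yau inequalities from other heat kernel estimates, for Markov chains \cite[Section 6]{DLZ} and for Dirichlet spaces including Carnot groups \cite{Dir}. We need a discrete-time version, which we prove in Appendix~\ref{app:LY}. The device used there, of treating a combination of a solution and its time derivative as a new positive solution, appears in \cite{DLZ}, and we claim no novelty for it.

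Our use of entropy increments to control gradients follows a standard method; see \cite{BDKY}. Reducing a question about solvable groups to affine groups by Groves' theorem is the strategy of \cite{Bre,MY}.

\section{Background and notation}\label{sec:background}

\subsubsection*{Convolutions and gradients}

We identify a finitely supported function $f$ on $\Gamma$ with $\sum_xf(x)x$, so that juxtaposition denotes convolution. Inequalities between functions are pointwise. Let $|x|$ be the word length with respect to $S$, and put
\[
u_k=\mu^k,\qquad \nabla_xf(y)=f(yx)-f(y).
\]
The support of $u_k$ is $B_k$. The operator $\nabla_x$ commutes with convolution on the left, and
\begin{equation}\label{eq:cocycle}
\norm{\nabla_{xx'}f}_2\leq\norm{\nabla_xf}_2+\norm{\nabla_{x'}f}_2,\qquad
\norm{\nabla_{x^{-1}}f}_2=\norm{\nabla_xf}_2 .
\end{equation}
We use that $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. For probability measures, write $H(f)=-\sum_yf(y)\log f(y)$ and $\KL(f\|f')=\sum_yf(y)\log(f(y)/f'(y))$. We have the standard bounds
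\begin{equation}\label{eq:KL}
\norm{\sqrt f-\sqrt{f'}}_2^2\leq\KL(f\|f')\leq\sum_y\frac{(f(y)-f'(y))^2}{f'(y)} .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line and never depend on $k$.

\subsubsection*{Results on groups and random walks}

\begin{theorem}[Hebisch and Saloff-Coste {\cite[Theorem 5.1]{HSC}}]\label{thm:HSC}
Let $\Gamma$ be virtually nilpotent, with $|B_j|\asymp j^D$. There is $C\geq1$ such that for all $j\geq1$, $s\in S$ and $y\in\Gamma$,
\begin{align*}
u_j(y)+\sqrt j\,|\nabla_su_j(y)|&\leq Cj^{-D/2}e^{-|y|^2/(Cj)},\\
u_j(y)&\geq C^{-1}j^{-D/2}e^{-C|y|^2/j}\qquad\text{if }|y|\leq j/C .
\end{align*}
\end{theorem}

For finite groups these bounds are elementary. We also use the following three facts.

\begin{enumerate}
\item[(F1)] If $|B_k|\geq ck^D$ for all $k$, then $\max u_k\leq Ck^{-D/2}$ \cite{VSC}. If $\Gamma$ is not amenable, then $\max u_k\leq e^{-ck}$ \cite{Kesten}.
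\item[(F2)] If $\Gamma$ is not virtually nilpotent, then $|B_k|/k^D\to\infty$ for every $D$ \cite{Gromov,DW}.
\item[(F3)] Suppose that $\Gamma$ is virtually solvable but not virtually nilpotent. Then some subgroup $\Lambda$ of finite index acts on a local field $\K$ by affine maps $g\cdot z=a(g)z+b(g)$, in such a way that two elements $g_1,g_2\in\Lambda$ have $|a(g_i)|<1$ and distinct fixed points. This is a consequence of a theorem of Groves; see \cite[Theorem 1.6 and Sections 3.1 and 5]{Bre}.
\end{enumerate}

\subsubsection*{The tensor form of $P_k$}

\begin{remark}\label{rmk:tensor}
For $g\in\Gamma$ let
\[
\psi_g^{(k)}=\sum_{s_1\cdots s_k=g}\sqrt{\mu(s_1)\cdots\mu(s_k)}\;e_{s_1}\otimes\dots\otimes e_{s_k}\in(\C^S)^{\otimes k}.
\]
These vectors are orthogonal, with squared norms $u_k(g)$. Their span replaces the symmetric subspace. If $P$ is supported on $B_m\times B_m$, choose $\widehat P$ with $\ip{\psi^{(m)}_g}{\widehat P\psi^{(m)}_h}=P(g,h)$. Since $\psi^{(k+m)}_g=\sum_x\psi^{(k)}_x\otimes\psi^{(m)}_{x^{-1}g}$, we get
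\[
P_k(g,h)=\ip{\psi_g^{(k+m)}}{(I^{\otimes k}\otimes\widehat P)\,\psi_h^{(k+m)}}.
\]
For example, let $\Gamma=\Z$ be generated by the function $(x_1+ix_2)^2$ on the circle, and let $\mu=(\frac14,\frac12,\frac14)$. Then one step of \eqref{eq:lift} is multiplication by $\norm z^4$. So the even levels of the HRSOS hierarchy for binary forms of degree $4m$ come from a Gram map in our sense.
\end{remark}

\section{Proof of convergence}

In this section we prove Theorem~\ref{thm:upper}. If $q_{\min}\geq0$, then the matrix with entries $q_w\sqrt{u_k(y)u_k(yw)}$ in position $(y,yw)$ is positive semidefinite. The entries of \eqref{eq:lift} are linear in $u_k$, so we replace the geometric mean by the arithmetic mean. The following lemma shows that the term $\kappa(\diag(\mu^d)-E_{e,e})$ pays for the difference.

\begin{lemma}[Li--Yau inequality]\label{lem:LY}
Let $\Gamma$ be virtually nilpotent and let $d\geq1$. There are $\kappa_0,C_0\geq1$ such that for all $k\geq C_0$,
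\begin{equation}\label{eq:LY}
\sum_{w\in B_d}\big|\nabla_w\sqrt{u_k}\big|^2\leq\kappa_0\Big(u_{k+d}-u_k+\frac{C_0}{k}u_k\Big).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:LY}. The bracket in \eqref{eq:LY} is nonnegative, so $\kappa_0$ may be replaced by any $\kappa\geq\kappa_0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k\geq2\kappa C_0$ and put $n_k=u_k+\kappa(u_{k+d}-u_k)$. By \eqref{eq:lift} and \eqref{eq:map}, we have $N_k=I_r\otimes\diag(n_k)$ and
\begin{equation}\label{eq:entries}
P_k(y,y)=n_k(y)\,p_e,\qquad P_k(y,yw)=\frac{u_k(y)+u_k(yw)}{2}\,p_w\quad(w\neq e).
\end{equation}
Both operators are supported on $B_{k+d}\times B_{k+d}$. By \eqref{eq:LY}, $n_k\geq(1-\kappa C_0/k)u_k\geq u_k/2$. Where $u_k$ vanishes, $n_k=\kappa u_{k+d}$. Hence $n_k>0$ on $B_{k+d}$, which gives the formula for $\eta_k(p)$.

Let $q=p-\pmin I_r$ and $Q_k=P_k-\pmin N_k$. In the right regular representation, $q$ acts as the operator $\rho(q)\succeq0$ with entries $\rho(q)(y,yw)=q_w$. Let $v:\Gamma\to\C^r$ be finitely supported, and put $\tilde v(y)=\sqrt{u_k(y)}\,v(y)$ and $a(y)=\ip{v(y)}{q_ev(y)}\geq0$. Then \eqref{eq:entries} gives
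\begin{align*}
\ip{v}{Q_kv}={}&\ip{\tilde v}{\rho(q)\tilde v}+\kappa\sum_y\big(u_{k+d}(y)-u_k(y)\big)a(y)\\
&+\frac12\sum_y\sum_{e\neq w\in B_d}\big|\nabla_w\sqrt{u_k}(y)\big|^2\operatorname{Re}\ip{v(y)}{q_wv(yw)}.
\end{align*}
The first term is nonnegative. The principal submatrix of $\rho(q)$ on $\{y,yw\}$ shows that
\[
2\operatorname{Re}\ip{v(y)}{q_wv(yw)}\geq-a(y)-a(yw).
\]
The weights in the last sum are invariant under $(y,w)\mapsto(yw,w^{-1})$. Therefore
\[
\ip v{Q_kv}\geq\sum_y\Big(\kappa(u_{k+d}-u_k)-\frac12\sum_{w\in B_d}\big|\nabla_w\sqrt{u_k}\big|^2\Big)(y)\,a(y)
\geq-\frac{\kappa C_0}k\sum_yu_k(y)a(y),
\]
where the second inequality is \eqref{eq:LY}. Since $u_k\leq2n_k$, we conclude that $Q_k+\frac{2\kappa C_0}{k}\norm{q_e}_\infty N_k\succeq0$. This proves the theorem with $C=2C_0$.
\end{proof}

\section{Proofs of the obstructions}

Let $M$, $T$ and $\eps_k$ be as in \eqref{eq:test}. The sequence $\eps_k$ is nonincreasing. If it is always infinite, the entropy bound follows from $H(\mu^k)\leq kH(\mu)$, and the other claims are vacuous. Otherwise, replace each $M(w)$ by its lift $M(w)_{k_0}$ for a suitable $k_0$, which replaces $\eps_k$ by $\eps_{k+k_0}\leq\eps_k$. We may therefore assume in Sections~\ref{sec:necessary}--\ref{sec:solvable} that $\eps_0<\infty$. Then $\eps_k\leq C\min\{1,\eps_k\}$. Constants may now depend on $M$ and $T$.

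\subsection{Every Gram map gives a Li--Yau inequality}\label{sec:necessary}

The next lemma is a converse to the argument above. An arbitrary function of total mass zero takes the place of $\mu^d-e$ in \eqref{eq:LY}.

\begin{lemma}\label{lem:converse}
There are a finitely supported probability measure $\nu$ and finitely supported real functions $\omega_t$, with $\sum_x\omega_t(x)=0$, such that $h_k=u_k\nu$ satisfies
\begin{equation}\label{eq:converse}
\big|\nabla_t\sqrt{h_k}(y)\big|^2\leq(u_k\omega_t)(y)+\eps_k\big(h_k(y)+h_k(yt)\big)
\end{equation}
for all $k\geq0$, $t\in T$ and $y\in\Gamma$.
\end{lemma}

\begin{proof}
The supremum defining $\eta_k(p^t)$ is attained. Hence, for some $\alpha\in[1,1+\eps_k]$,
\begin{equation}\label{eq:block}
\begin{pmatrix}\alpha M(e)_k&M(t)_k\\M(t)_k^\dagger&\alpha M(e)_k\end{pmatrix}\succeq0 .
\end{equation}
Put $\nu(x)=M(e)(x,x)$ and $\nu_t(x)=\operatorname{Re}M(t)(x,xt)$. Both have total mass one by the definition of a Gram operator, and $\nu\geq0$ by \eqref{eq:block} with $k=0$. By \eqref{eq:lift}, $M(e)_k(y,y)=h_k(y)$ and $\operatorname{Re}M(t)_k(y,yt)=(u_k\nu_t)(y)$. A $2\times2$ principal minor of \eqref{eq:block} now gives
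\[
2(u_k\nu_t)(y)\leq2(1+\eps_k)\sqrt{h_k(y)h_k(yt)}\leq2\sqrt{h_k(y)h_k(yt)}+\eps_k\big(h_k(y)+h_k(yt)\big).
\]
This is \eqref{eq:converse} with $\omega_t=\nu+\nu t^{-1}-2\nu_t$.
\end{proof}

\subsection{The entropy bound}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Summing \eqref{eq:converse} over $y$ and using \eqref{eq:cocycle} gives
\begin{equation}\label{eq:invariant}
\norm{\nabla_x\sqrt{h_k}}_2\leq C|x|\sqrt{\eps_k}\qquad(x\in\Gamma).
\end{equation}
This concerns $h_k$, which may be smoother than $u_k$. We pass between the two by comparing their entropies.

Put $\mathcal E_k=\sum_s\mu(s)\norm{\nabla_s\sqrt{u_k}}_2^2$. By \eqref{eq:KL},
\begin{equation}\label{eq:increment}
H(u_{k+1})-H(u_k)=\sum_s\mu(s)\KL(u_ks\,\|\,u_{k+1})\geq\sum_s\mu(s)\norm{\sqrt{u_ks}-\sqrt{u_{k+1}}}_2^2\geq c\,\mathcal E_k .
\end{equation}
The last step is the triangle inequality, using the term $s=e$. We claim that
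\begin{equation}\label{eq:claim}
H(h_{k+1})-H(h_k)\leq C\sqrt{\mathcal E_k\eps_k}+C\eps_k .
\end{equation}

Let $X$ be the support of $\nu$, fix $x_0\in X$, and let $F=X^{-1}Sx_0$, a finite set containing $e$. Define the probability measure $f(y)=|F|^{-1}\sum_{z\in F}h_k(yz)$. Then $h_k\leq|F|f$. Since $h_k(yx_0)\geq\nu(x_0)u_k(y)$, we also have
\begin{equation}\label{eq:dominate}
\min\{f(yx),f(ysx)\}\geq c\max\{u_k(y),u_k(ys)\}\qquad(x\in X,\ s\in S).
\end{equation}
In particular $f>0$ on the support of $h_{k+1}=u_k\mu\nu$. By convexity and \eqref{eq:invariant}, $\norm{\sqrt f-\sqrt{h_k}}_2^2\leq C\eps_k$. With \eqref{eq:KL}, $h_k\leq|F|f$ and \eqref{eq:invariant}, this gives
\begin{equation}\label{eq:fbounds}
\KL(h_k\|f)\leq C\eps_k,\qquad \norm{\nabla_{x^{-1}sx}\sqrt f}_2^2\leq C\eps_k\qquad(x\in X,\ s\in S).
\end{equation}
Since $H(h_{k+1})\leq-\sum_yh_{k+1}(y)\log f(y)$, we obtain
\begin{align*}
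H(h_{k+1})-H(h_k)-\KL(h_k\|f)
&\leq\sum_{x,s,y}\nu(x)\mu(s)\,u_k(y)\log\frac{f(yx)}{f(ysx)}\\
&=\frac12\sum_{x,s,y}\nu(x)\mu(s)\big(u_k(y)-u_k(ys)\big)\log\frac{f(yx)}{f(ysx)}\\
&\leq C\sum_{x,s,y}\nu(x)\mu(s)\,\big|\nabla_s\sqrt{u_k}(y)\big|\,\big|\sqrt{f(ysx)}-\sqrt{f(yx)}\big| .
\end{align*}
Terms with $u_k(y)=u_k(ys)=0$ are omitted. The second line uses the symmetry $(y,s)\mapsto(ys,s^{-1})$. The third uses \eqref{eq:dominate} and $|\log(a/b)|\leq2|\sqrt a-\sqrt b|/\sqrt{\min\{a,b\}}$. Cauchy--Schwarz and \eqref{eq:fbounds} now prove \eqref{eq:claim}.

Let $\Sigma_k=\sum_{j<k}\eps_j$. Concavity of entropy gives $H(u_k)\leq H(h_k)$. Summing \eqref{eq:claim} and applying Cauchy--Schwarz and \eqref{eq:increment}, we get
\[
H(u_k)\leq H(\nu)+C\sqrt{H(u_k)\Sigma_k}+C\Sigma_k .
\]
Hence $H(u_k)\leq C+C\Sigma_k$, which is the entropy bound.

For the consequences, note that $H(u_k)\geq-\log\max u_k$. If $\Gamma$ is infinite, then $|B_k|\geq k$, so $H(u_k)\geq\frac12\log k-C$ by (F1). If $\Gamma$ is not virtually nilpotent, then $H(u_k)/\log k\to\infty$ by (F1) and (F2). If $\Gamma$ is not amenable, then $H(u_k)\geq ck$ by (F1). These give (a), (b) and (c) respectively.
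\end{proof}

\subsection{Solvable groups}\label{sec:solvable}

We now sum \eqref{eq:converse} against a weight that gives the walk a small drift $\theta$. Convergence of the hierarchy will force a certain expectation to be $O(\theta^2)$, whereas the affine action forces it to be at least of order $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:solvable}]
Suppose that $\eps_k\to0$ and that $\Gamma$ is not virtually nilpotent. Take $\Lambda,\K,g_1,g_2$ from (F3), with the absolute value normalized to satisfy the triangle inequality. After changing coordinates and passing to powers, we may assume that $g_1$ fixes $0$, that $g_2$ fixes $1$, and that $|a(g_i)|\leq1/8$. Then $g_1$ and $g_2$ map the disc $Z=\{|z|\leq2\}$ to disjoint subsets of itself.

Choose a set $R\ni e$ of representatives for the cosets $\Lambda y$. Write each $y\in\Gamma$ as $y=g(y)\bar y$ with $g(y)\in\Lambda$ and $\bar y\in R$. Put
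\[
\chi(y)=\log|a(g(y))|,\qquad \zeta(y)=g(y)^{-1}\cdot0,\qquad W(y)=\frac1{1+|\zeta(y)|}.
\]
For fixed $x$, the element $g'=g(y)^{-1}g(yx)=g(\bar yx)$ takes finitely many values, and
\begin{equation}\label{eq:affine}
\chi(yx)=\chi(y)+\log|a(g')|,\qquad \zeta(yx)=\frac{\zeta(y)-b(g')}{a(g')} .
\end{equation}

\medskip\noindent\textbf{Step 1: the weight.}
For real $\theta$ near zero, consider the functions $\Phi:\Gamma\to\R$ with $\Phi(gy)=|a(g)|^\theta\Phi(y)$ for all $g\in\Lambda$. Restriction to $R$ identifies this space with $\R^R$. A finitely supported $f$ acts on it by
\[
(L_\theta(f)\Phi)(y)=\sum_xf(x)\Phi(yx).
\]
These matrices are analytic in $\theta$, and $L_\theta(ff')=L_\theta(f)L_\theta(f')$. The matrix $L_\theta(\mu)$ is nonnegative and irreducible, with positive diagonal. Let $\lambda$ be its Perron eigenvalue, let $\Phi>0$ be the eigenvector with $\Phi(e)=1$, and let $J_\theta=\lim_k\lambda^{-k}L_\theta(\mu)^k$. All three are analytic in $\theta$. At $\theta=0$ we have $\lambda=1$ and $\Phi\equiv1$. Thus, for each fixed $x$,
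\begin{equation}\label{eq:slow}
\Phi(yx)/\Phi(y)=1+O(|\theta|)\quad\text{uniformly in }y.
\end{equation}
All constants below are independent of $\theta$.

The function $\ell(y,s)=\log(\Phi(ys)/\Phi(y))$ depends only on $\bar y$ and $s$, and $\ell(ys,s^{-1})=-\ell(y,s)$. Its sum along a fixed path from $e$ to $g_1$ is $\theta\log|a(g_1)|$, so $\max|\ell|\geq c|\theta|$. Averaging the identity $\lambda=\sum_s\mu(s)e^{\ell(y,s)}$ over $y\in R$ gives
\begin{equation}\label{eq:lambda}
\lambda=\frac1{|R|}\sum_{y\in R}\sum_s\mu(s)\cosh\ell(y,s)\geq1+c\theta^2 .
\end{equation}
Let $(Y_k)$ be the Markov chain that starts at $e$ and moves from $y$ to $ys$ with probability $\mu(s)\Phi(ys)/(\lambda\Phi(y))$. The law of $Y_k$ is $y\mapsto\lambda^{-k}\Phi(y)u_k(y)$.

\medskip\noindent\textbf{Step 2: a lower bound.}
Let $\theta>0$ be small. The relative entropy of the law of $Y_k$ with respect to $u_k$ is nonnegative, so $\E\log\Phi(Y_k)\geq k\log\lambda$. Since $\log\Phi-\theta\chi$ is bounded, \eqref{eq:lambda} gives $\liminf_k\E\chi(Y_k)/k\geq c\theta$.

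Let $\Psi=\chi+\log(1+|\zeta|)$, so that $\Psi\geq\chi$ and $\Psi(e)=0$. By \eqref{eq:affine}, for $s\in S$,
\[
\Psi(ys)-\Psi(y)=\log\frac{|a(g')|+|\zeta(y)-b(g')|}{1+|\zeta(y)|}\leq CW(y).
\]
Hence $\chi(Y_k)\leq C\sum_{j<k}W(Y_j)$, and so
\begin{equation}\label{eq:lower}
\limsup_k\E W(Y_k)\geq c\theta .
\end{equation}

\medskip\noindent\textbf{Step 3: an upper bound.}
Let $m_k(y)=\lambda^{-k}\Phi(y)h_k(y)$. By \eqref{eq:slow}, its total mass is at most $C$. Multiply \eqref{eq:converse} by $\lambda^{-k}\Phi(y)$ and sum over $y$. Since $\eps_k\to0$,
\[
0\leq\limsup_k\lambda^{-k}\sum_y\Phi(y)\big|\nabla_t\sqrt{h_k}(y)\big|^2\leq\big(J_\theta L_\theta(\omega_t)\Phi\big)(e).
\]
This holds for $\theta$ of either sign. The right side is analytic in $\theta$, and it vanishes at $\theta=0$ because $\omega_t$ has total mass zero. Being nonnegative, it is $O(\theta^2)$.

Fix a small $\theta>0$. We have
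\[
\nabla_t\sqrt{m_k}(y)=\sqrt{\lambda^{-k}\Phi(y)}\;\nabla_t\sqrt{h_k}(y)+\Big(1-\sqrt{\Phi(y)/\Phi(yt)}\Big)\sqrt{m_k(yt)} .
\]
By the preceding bound and \eqref{eq:slow}, $\norm{\nabla_t\sqrt{m_k}}_2\leq C\theta$ for all $t\in T$ and all large $k$. For these $k$, \eqref{eq:cocycle} gives
\begin{equation}\label{eq:sets}
\big|\sqrt{m_k(Vx)}-\sqrt{m_k(V)}\big|\leq C\theta|x|\qquad(V\subseteq\Gamma,\ x\in\Gamma).
\end{equation}

Let $U=\{y\in\Lambda:\zeta(y)\in Z\}$. For $g\in\Lambda$ we have $Ug^{-1}=\{y\in\Lambda:\zeta(y)\in g\cdot Z\}$. Thus $Ug_1^{-1}$ and $Ug_2^{-1}$ are disjoint subsets of $U$, and one of them has mass at most $m_k(U)/2$. By \eqref{eq:sets}, this forces $\sqrt{m_k(U)}\leq C\theta$.

For $j\geq0$, the set $\{y:|\zeta(y)|\leq2^j\}$ is contained in $Ug_1^jR$. By \eqref{eq:sets} again, its mass is at most $C(j+1)^2\theta^2$. Therefore
\[
\sum_ym_k(y)W(y)\leq C\theta^2\sum_{j\geq0}2^{1-j}(j+1)^2\leq C\theta^2 .
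\]
Finally, fix $x_0$ with $\nu(x_0)>0$. Then $u_k(y)\leq Ch_k(yx_0)$. Also $\Phi(y)\leq C\Phi(yx_0)$ by \eqref{eq:slow}, and $W(y)\leq CW(yx_0)$ by \eqref{eq:affine}. So $\E W(Y_k)\leq C\theta^2$ for all large $k$. For small $\theta$ this contradicts \eqref{eq:lower}.
\end{proof}

\subsection{Scalar coefficients}

\begin{prop}\label{prop:scalar}
Suppose that every $t\in T$ has finite order $n_t\geq2$, and that all its powers lie in $B_d$. Let $\delta_k$ be the largest error at level $k$ among the scalar polynomials
\[
q_{t,\xi}=\frac1{n_t}\sum_{j=0}^{n_t-1}\xi^{-j}t^j\qquad(t\in T,\ \xi^{n_t}=1).
\]
Then $\eps_k\leq\delta_k\max_tn_t$. Hence Theorems~\ref{thm:entropy} and~\ref{thm:solvable} hold with $\delta_k$ in place of $\eps_k$.
\end{prop}

\begin{proof}
Assume $\delta_k<\infty$ and fix $t$. The $q_{t,\xi}$ are projections with minimum zero, and they satisfy $\sum_\xi q_{t,\xi}=e$ and $\sum_\xi\xi q_{t,\xi}=t$. Extend $M$ linearly. Adding the inequalities $M(q_{t,\xi})_k-\eta_k(q_{t,\xi})M(e)_k\succeq0$ shows that $M(e)_k\succeq0$. Therefore
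\[
\sum_\xi\begin{pmatrix}1&\xi\\\bar\xi&1\end{pmatrix}\otimes\big(M(q_{t,\xi})_k+\delta_kM(e)_k\big)\succeq0 .
\]
Since $\sum_\xi\xi=0$, this is \eqref{eq:block} with $\alpha=1+n_t\delta_k$. Thus $\eta_k(p^t)\geq-1-n_t\delta_k$.
\end{proof}

\section{Examples}

\begin{example}[The Heisenberg group]
Two unitaries whose group commutator commutes with both form a representation of the discrete Heisenberg group. Magnetic translations on the square lattice are an example. This group is nilpotent but not virtually abelian, and $|B_k|\asymp k^4$. For fixed $p$, Theorem~\ref{thm:upper} gives $\pmin$ to accuracy $\delta$ from one eigenvalue of a matrix of size $O(\delta^{-4})$. By \eqref{eq:entries}, each block row has at most $|B_d|$ nonzero blocks. Our proof does not give a numerical value for $\kappa_0$, but $\eta_k(p)$ is a valid lower bound for every $\kappa$.
\end{example}

\begin{example}[Bell scenarios]
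For $m$ parties with two binary measurements each, $\Gamma=(\Z_2*\Z_2)^m$ is virtually abelian, so the hierarchy converges as $O(1/k)$. If one party gets a third binary measurement, $\Gamma$ becomes nonamenable. Then no Gram map converges, even on scalar polynomials of degree one, by Proposition~\ref{prop:scalar}.
\end{example}

\begin{example}[Free groups]
On a nonabelian free group no Gram map converges. Yet every scalar $p$ with $\pmin\geq0$ is a sum of Hermitian squares \cite[Theorem 6.1]{NT}, so the SDP hierarchy is exact on each scalar polynomial at a finite level.
\end{example}

\begin{example}[Lamplighter and Baumslag--Solitar groups]
By Theorem~\ref{thm:solvable}, no Gram map converges on $\Z_2\wr\Z$ or on $\langle a,b\mid aba^{-1}=b^2\rangle$. Here the obstruction comes from generating all levels with a fixed multiplier. Indeed, these groups are amenable, so the usual Fej\'er construction gives, for each large F{\o}lner set $F$, a Gram map
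\[
M^F(w)=\frac1{|F\cap Fw^{-1}|}\sum_{y\in F\cap Fw^{-1}}E_{y,yw}.
\]
Its bound $\eta_0(p)$ is the least eigenvalue of the compression to $F$ of $\rho(\tilde p)$, where $\tilde p_w=p_w|F|/|F\cap Fw^{-1}|$. Along a F{\o}lner sequence $\tilde p\to p$, so these bounds tend to $\pmin$. Thus eigencomputations can solve \eqref{eq:problem} on these groups, but the recipe of \cite{LJ} cannot, whichever Gram map it starts from.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:LY}}\label{app:LY}

It suffices to treat $d=1$. Indeed, that case applied to $\mu^d$ gives \eqref{eq:LY} for large multiples $k$ of $d$. Convolving on the left with $u_i$ for $0\leq i<d$, and using the convexity of $(\sqrt a-\sqrt b)^2$, gives the remaining $k$ after enlarging $C_0$.

\medskip\noindent\textbf{Claim 1.} There is $A\geq1$ with the following property. Let $v_k$, $k\geq k_0$, be nonnegative finitely supported functions with $v_{k+1}=v_k\mu$. If $j\geq0$, $k-2j\geq k_0$ and $s\in S$, then
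\begin{equation}\label{eq:harnack}
v_{k-j}\leq Av_k,\qquad|\nabla_sv_{k-j}|\leq A(j+1)^{-1/2}v_{k+1}.
\end{equation}

\emph{Proof.} Since $v_{k-j}=v_{k-2j}u_j$, it is enough to show that $u_j\leq Au_{2j}$ and $|\nabla_su_j|\leq A(j+1)^{-1/2}u_{2j+1}$. For any finite set of values of $j$, this follows by comparing supports.

Let $C$ be as in Theorem~\ref{thm:HSC}, and fix an integer $L\geq2C^2$. For $j\geq L$ put $i=\lfloor j/L\rfloor$, so that $Li\leq i+j\leq(2L+1)i$. The functions $u_i$ and $\nabla_su_i$ vanish outside $B_{2i}$, and on $B_{2i}$ the lower bound for $u_{i+j}$ applies. Comparing the two Gaussian bounds gives
\[
u_i+\sqrt i\,|\nabla_su_i|\leq C'u_{i+j}.
\]
Convolving on the left with $u_{j-i}$ gives $u_j+\sqrt i\,|\nabla_su_j|\leq C'u_{2j}$. Since $u_{2j}\leq u_{2j+1}/\mu(e)$, the claim follows.

\medskip
For $0<\beta\leq1$, put $v^\beta_k=u_{k+1}-(1-\beta)u_k$. Then $v^\beta_{k+1}=v^\beta_k\mu$, and for $1\leq J\leq k$ a telescoping sum gives
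\begin{equation}\label{eq:telescope}
u_k=\sum_{j=0}^{J-1}(1-\beta)^jv^\beta_{k-1-j}+(1-\beta)^Ju_{k-J}.
\end{equation}
Let $K(\beta)$ be the least $k$ with $v^\beta_k\geq0$. The same inequality then holds at all later times. The function $K$ is nonincreasing, and $K(1)=0$.

\medskip\noindent\textbf{Claim 2.} There is a constant $C_1$ with $K(\beta)\leq C_1/\beta$ for all $\beta\in(0,1]$.

\emph{Proof.} Suppose that $K(\beta)<\infty$. Take $J=\lceil\beta^{-1}\log(2A)\rceil$ and $k=K(\beta)+2J$. Applying the first inequality of \eqref{eq:harnack} to each term of \eqref{eq:telescope} gives
\[
u_k\leq\frac A\beta v^\beta_k+\frac12u_k .
\]
Thus $v^\beta_k\geq\frac\beta{2A}u_k$. This says that $v_k^{\gamma\beta}\geq0$, where $\gamma=1-\frac1{2A}$. Hence $K(\gamma\beta)\leq K(\beta)+C/\beta$. Iterating from $\beta=1$ gives $K(\gamma^n)\leq C\gamma^{-n}$, and monotonicity of $K$ proves the claim.

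\medskip
We now prove the lemma. Let $k\geq C_1+2$ and $\tau_0=\lfloor k/(C_1+2)\rfloor$. For an integer $1\leq\tau\leq\tau_0$, take $\beta=1/\tau$ and $J=\tau$ in \eqref{eq:telescope}. By Claim~2, the second inequality of \eqref{eq:harnack}, with $k-1$ in place of $k$, applies to every term. We obtain
\[
|\nabla_su_k|\leq2A\sqrt\tau\,v_k^{1/\tau}+\frac{A}{\sqrt\tau}u_k=2A\sqrt\tau\,(u_{k+1}-u_k)+\frac{3A}{\sqrt\tau}u_k .
\]
Fix $y\in\Gamma$ and $s\in S$, and put $a=u_k(y)$, $b=u_k(ys)$ and $\Delta=u_{k+1}(y)-a+2a/\tau_0$. Since $v_k^{1/\tau_0}\geq0$, we have $\Delta\geq a/\tau_0\geq0$. Therefore
\[
|a-b|\leq3A\big(\sqrt\tau\,\Delta+a/\sqrt\tau\big)\qquad(1\leq\tau\leq\tau_0).
\]
If $\Delta\geq a$, take $\tau=1$ to get $(\sqrt a-\sqrt b)^2\leq|a-b|\leq6A\Delta$. Otherwise $0<\Delta<a$, and we take $\tau=\lceil a/\Delta\rceil\leq\tau_0$. Then $|a-b|\leq8A\sqrt{a\Delta}$, so
\[
(\sqrt a-\sqrt b)^2\leq(a-b)^2/a\leq64A^2\Delta .
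\]
Summing over $s\in S$ proves \eqref{eq:LY} for $d=1$, with $\kappa_0=64A^2|S|$ and $C_0=4(C_1+2)$. \qed

\end{document}
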